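# Inverse Optimisation under Unrecorded Constraints: Minimax Limits for Hidden Decision Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for recovering the objective of a boundedly rational agent assume that every constraint is on record. We measure the cost of dropping this assumption in the Gibbs model with one repeated context and known temperature. Decisions lie in $\mathbb R^d$, the objective has $p$ parameters, and up to $m$ linear constraints are unrecorded. For large $d$, and $m$ between a sufficiently large power of $\log d$ and any fixed power of $d$, a small error $\epsilon$ in the Fisher norm takes $p/\epsilon^2+md/\epsilon$ decisions, up to powers of $\log d$. The lower bound holds at every recorded polytope, reference objective and temperature. It rests on random linear constraints that conceal the sign of a single cost coefficient, and it applies to every log concave reference law. Joint maximum likelihood attains the rate. For Gaussian data, the result shows that the known term VC dimension$/\epsilon$ for unknown truncation is necessary for polyhedra in this range, when $\epsilon$ is polylogarithmically to polynomially small.

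**Keywords:** inverse optimisation; bounded rationality; unknown truncation; minimax lower bound; log concave measure

## 1. Introduction

Suppose an auditor studies the orders of a hospital purchasing office. The budget and the storage limits are on file, but the agreements with suppliers are not. If the office seldom buys much of one product, it may consider the product poor value. It may also be that large orders of the product tend to break one of the agreements. The auditor wants a single number, the weight placed on that product, and has no interest in the agreements themselves.

Behera [1] models such decisions by a Gibbs law on the feasible polytope and obtains posterior contraction at rate $n^{-1/2}$ with asymptotically calibrated intervals. That paper names one requirement for applying the method to a real decision log: the feasible region must be recorded with the decisions. We ask how far this requirement can be relaxed.

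One might expect a low price. A constraint that excludes many decisions leaves a visible gap, and one that excludes few has little effect. A single number is also often much easier to estimate than the nuisance parameter around it. In high dimension this expectation is wrong. Each missing constraint can exclude a fraction of nearly $d/n$ of the decisions without revealing its position, and $m$ such constraints can be arranged to imitate a change of objective of size nearly $md/n$.

### The Gap This Paper Closes

For a Gaussian truncated to an unknown set of constant mass from a class of VC dimension $V$, Kontonis, Tzamos and Zampetakis [2] show that $\tilde O(d^2/\epsilon^2+V/\epsilon)$ samples suffice. Their lower bound has order $\sqrt V$, at constant accuracy, for a special class with $V=2^d$. We know of no earlier matching bound for polyhedra, whose VC dimension is $md$ up to a logarithm. Our contributions, with the lower bounds restricted to the range of $m$ stated above, are the following.

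- (i) For every log concave reference law and every cost direction, we construct hidden constraints that conceal a coefficient of size $\epsilon$, between an inverse polynomial in $d$ and one, from $md/(\epsilon\,\mathrm{polylog}\,d)$ decisions.
- (ii) We prove a matching guarantee for joint maximum likelihood, with no assumption on how much mass the hidden constraints remove.
- (iii) We deduce that the rate $\sqrt{p/n}$ of a fully recorded problem returns only from about $(md)^2/p$ decisions onward.

**Table 1.** Sample size bounds when the region is unknown, with logarithms suppressed.

| Source | Reference law | Unknown region | Bound |
|---|---|---|---|
| [2], upper | Gaussian | VC dimension $V$, constant mass | $d^2/\epsilon^2+V/\epsilon$ |
| [2], lower | Gaussian | one class with $V=2^d$ | $\sqrt V$ |
| [3], lower, for volume | uniform | any convex body | $\exp(d^{c})$ |
| This paper, upper and lower | every log concave law | $m$ halfspaces, $\mathrm{polylog}\,d\le m\le\mathrm{poly}\,d$ | $p/\epsilon^2+md/\epsilon$ |

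Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the construction and Section 5 states the results. Sections 6 and 7 discuss them. All proofs are in Appendix A.

## 2. Related Work and Positioning

### 2.1. Inverse Optimisation

The Bayesian treatments [1,4] take the feasible region as given. So do the recent minimax bounds for noiseless inverse optimisation [5], and the lower bound for inverse reinforcement learning in [6] varies the objective parameter. Ghobadi and Mahmoudzadeh [7] address the complementary task of inferring constraints from decisions.

### 2.2. Unknown Truncation

An unrecorded constraint is an unknown truncation. Following [2], algorithms have been developed for wider exponential families [8] and for a Gaussian cut by one halfspace [9]. The lower bounds of [10] concern statistical query algorithms, whereas ours apply to every estimator. Our upper bound uses an observation from [2]: a set of least mass that contains the sample is close to the true set.

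### 2.3. Origins of the Technique

The closest construction is Eldan's [3]. He deletes random pieces of a ball and matches the resulting radial profiles, which hides the volume. We follow that plan, but must use few flat cuts, imitate a linear cost, and work at an arbitrary reference law.

Random slabs are familiar from tests of Gaussian truncation [11] and from the symmetric perceptron [12]. Poisson sampling with approximately normalised intensities is standard in functional estimation [13]. We also use a crude form of the Gaussian Hölder inequality [14], the decoupling argument for Gram matrices in [15], and the contour analysis of the trapezoidal rule [16]. The comparison of a log concave vector with a martingale of bounded quadratic variation follows [17,18]. The new steps are Propositions 1 and 2.

## 3. Problem Setting

Let $\mathcal K\subset\mathbb R^d$ be the recorded polytope, compact and full dimensional. Let $\mathcal P_m$ be the class of intersections of at most $m$ closed halfspaces. For an unknown $P\in\mathcal P_m$, the agent draws independent decisions from the density proportional to $\exp(-\langle c_0+\mathbf C\theta,x\rangle/\tau)$ on $\mathcal K\cap P$. The loading $\mathbf C$ has rank $p$.

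Fix a reference value $\theta_0$ and let $\mu$ be its Gibbs law on $\mathcal K$. Put $\eta=-\mathbf C(\theta-\theta_0)/\tau$, which ranges over the column space $E$ of $\mathbf C$. The decision law is

$$\mu_{\eta,P}(dx)=\frac{e^{\langle\eta,x\rangle}\mathbf 1_P(x)\,\mu(dx)}{Z(\eta,P)},\qquad Z(\eta,P)=\int_Pe^{\langle\eta,x\rangle}\,d\mu .$$

We use only the following properties.

**Assumption 1** (Reference law). *The probability measure $\mu$ has a log concave density on $\mathbb R^d$, and $E$ is a subspace of dimension $p\ge1$. Both are known, as is $m\ge1$.*

A pair $(\eta,P)\in E\times\mathcal P_m$ is *admissible* if $0<Z(\eta,P)<\infty$. We measure error by

$$\|\hat\eta-\eta\|_{\eta,P}=\big(\operatorname{Var}_{\mu_{\eta,P}}\langle\hat\eta-\eta,x\rangle\big)^{1/2}.$$

In the Gibbs model this is the norm of $\hat\theta-\theta$ under the Fisher information of [1], evaluated on the true region. Let $n^\star(\epsilon)$ be the least sample size at which some estimator has error at most $\epsilon$ with probability at least $3/4$ for every admissible pair.

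The problem is affine invariant, so we may take $\mu$ to be isotropic, with mean zero and identity covariance. The lower bound is proved in the following regime.

**Assumption 2** (Polynomial regime). *An integer $A\ge1$ is fixed. With $L=\log d$, $k=16A+16$ and $b=8k+53$,*

$$L^b\le m\le d^A,\qquad d^{-A}\le\epsilon\le1 .$$

The symbol $o(1)$ refers to $d\to\infty$ with $A$ fixed, uniformly in everything else. Constants $c,C$ are positive and universal, except in Appendices A.1 and A.3, where they may depend on $A$. We write $|\lambda|$ for the mass of a finite measure and $\mathsf{Poi}(\lambda)$ for the law of the Poisson process with intensity $\lambda$.

## 4. The Hidden Constraint Prior

Fix a unit vector $v$, the cost direction to be concealed. Write

$$s=\langle v,x\rangle,\qquad \xi=\frac d{|x|^2}-1,\qquad B=\{x\ne0:\ |s|\le2,\ |\xi|\le d^{-1/8}\}.$$

Set

$$M=\Big\lfloor\frac{m-2}{2k}\Big\rfloor,\quad q=\frac{\epsilon L^{2k+11}}M,\quad T=\sqrt{2\log(1/q)},\quad\kappa=L^{-k-6},\quad t_i=\sqrt{T^2+2i}. \tag{1}$$

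Under Assumption 2 we have $T\to\infty$ and $T^2\le4AL$.

For $0\le i<k$ and $1\le l\le M$, draw independent $w_{il}\sim\mathcal N(0,I_d)$. Given a coefficient $\beta\in[-\epsilon,\epsilon]$, define

$$H_{il}=\big\{x:\ |\langle w_{il},x\rangle|\le\sqrt d\,\big(t_i-\kappa z_{il}(\beta)s\big)\big\},\qquad P_\beta=\{|s|\le2\}\cap\bigcap_{i,l}H_{il}. \tag{2}$$

The slopes $z_{il}(\beta)\in[-1,1]$ are deterministic and are chosen in Proposition 1. Each slab $H_{il}$ is an intersection of two halfspaces, so $P_\beta\in\mathcal P_m$. The set $P_\beta$ contains a neighbourhood of the barycentre of $\mu$, and $s$ is bounded on it, so $0<Z(\beta v,P_\beta)<\infty$.

Let $\Phi$ be the standard normal distribution function, $\Psi=2\Phi-1$ and $\phi=-\log\Psi$. A point $x\in B$ belongs to $P_\beta$ with probability $e^{-\Lambda_\beta(x)}$, where

$$\Lambda_\beta(x)=\sum_{i,l}\phi\Big(\big(t_i-\kappa z_{il}(\beta)s\big)\sqrt{1+\xi}\Big).$$

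We need $e^{-\Lambda_\beta}$ to cancel the preference $e^{\beta s}$, and we need the sample to reveal essentially only this average survival probability.

## 5. Theoretical Analysis

### 5.1. Two Properties of the Construction

**Proposition 1** (Profile matching). *Under Assumption 2 and for large $d$, there are slopes $z_{il}(\beta)$, continuous in $\beta$, a function $\Lambda$ on $B$ and a constant $\Lambda_*\in[0,L^{2k+12}]$, the last two independent of $\beta$, such that*

$$\sup_B|\Lambda-\Lambda_*|=o(1),\qquad\sup_B|\Lambda_\beta-\beta s-\Lambda|=o(d^{-2A-1}).$$

The $k$ widths $t_i$ cancel the dependence on $|x|$ to order $k$. The slopes are the nodes of an equal weight quadrature rule that extracts the term linear in $s$. Equal weights are needed because a constraint cannot be imposed fractionally.

**Proposition 2** (One slab is almost invisible). *There are universal constants $c_0,c,C$ with the following property. Let $\nu$ be a probability measure on $\mathbb R^d\setminus\{0\}$ under which $y=x/|x|$ satisfies $\mathbb E\exp(\langle a,y\rangle^2/\sigma^2)\le2$ for every unit $a$. Let $T\ge C$ and $q=e^{-T^2/2}$, let $u(x)\ge T-3/T$ be measurable, and put*

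$$f_w(x)=\frac{\mathbf 1\{|\langle w,y\rangle|\le u(x)\}}{\Psi(u(x))}-1,\qquad D=\frac{c_0}{\sigma^2T^4}.$$

*If $\lambda\le N\nu$, $N\ge3$ and $(1+Nq)\log N\le cD$, then for $w\sim\mathcal N(0,I_d)$,*

$$\mathrm{TV}\big(\mathbb E_w\mathsf{Poi}((1+f_w)\lambda),\ \mathsf{Poi}(\lambda)\big)\le\frac{CNq^2}D+Ce^{-cD/\log N}.$$

In the application $D$ equals $d$ up to logarithms. The bound is quadratic in $q$, which lets us sum it over all the slabs.

### 5.2. Concealment of the Objective

**Theorem 1** (Concealment). *Let $\mu$ be isotropic and log concave, let $v$ be a unit vector, and let Assumption 2 hold. There is a probability measure $Q$ such that, for every $|\beta|\le\epsilon$ and every $n\le md/(\epsilon L^b)$,*

$$\mathrm{TV}\big(\mathbb E\,\mu_{\beta v,P_\beta}^{\otimes n},\ Q^{\otimes n}\big)=o(1).$$

*Moreover $\operatorname{Cov}(\mu_{\beta v,P_\beta})\succeq2^{-10}I_d$ with probability $1-o(1)$.*

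By the second assertion, the hidden constraints preserve a constant fraction of the information in every direction. The geometric identifiability condition of [1] therefore holds with a uniform margin, and the difficulty comes from the missing record alone.

**Corollary 1** (Posteriors and intervals). *In the setting of Theorem 1, with $v\in E$, the following hold.*

*(a) Draw $\beta$ from any prior on $[-\epsilon,\epsilon]$ and then $P_\beta$ from (2). The expected total variation distance between the posterior and the prior of $\beta$ is $o(1)$.*

*(b) If a set estimator has coverage at least $0.95$ at every admissible pair, then at some admissible pair it contains both $\epsilon v$ and $-\epsilon v$ with probability at least $0.9-o(1)$.*

### 5.3. Attainability and the Minimax Rate

Among admissible pairs whose polyhedron contains the sample, let $(\hat\eta,\hat P)$ be any pair whose log likelihood $\langle\hat\eta,\sum_ix_i\rangle-n\log Z(\hat\eta,\hat P)$ is within one of the supremum. If the supremum is infinite, choose the pair arbitrarily.

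**Theorem 2** (Joint maximum likelihood). *Under Assumption 1, let $n\ge2$ satisfy $n\ge Cmd\log n$. For every admissible pair, with probability at least $4/5$,*

$$\|\hat\eta-\eta\|_{\eta,P}\le C\Big(\sqrt{\frac pn}+\frac{md\log^2n}n\Big).$$

**Theorem 3** (Sample complexity). *Fix an integer $A\ge1$ and put $b'=128A+309$. Suppose that $d\ge d_0(A)$, $(\log d)^{b'}\le m\le d^A$ and $0<\epsilon\le c$. For every $\mu$ and $E$ satisfying Assumption 1,*

$$c\Big(\frac p{\epsilon^2}+\frac{md}{\epsilon(\log d)^{b'}}\Big)\le n^\star(\epsilon)\le C\Big(\frac p{\epsilon^2}+\frac{md}\epsilon\log^2\frac{md}\epsilon\Big).$$

The two sides differ by at most a power of $\log d$, because the first term dominates both when $\epsilon\le(md)^{-2}$. Up to logarithms the terms cross at $\epsilon=p/(md)$, that is, at $n=(md)^2/p$. The lower bound uses only objectives within Fisher distance $48\epsilon$ of the reference, so it holds on any parameter space containing that neighbourhood.

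**Corollary 2** (Truncated Gaussians). *Let Assumption 2 hold with $\epsilon\le L^{-b}$ and $d$ large. Suppose an estimator recovers the mean of $\mathcal N(\eta,I_d)$ with Euclidean error below $\epsilon$, with probability at least $3/4$, under every truncation $P\in\mathcal P_m$ of mass at least $1/2$. Then it uses more than $md/(\epsilon L^b)$ samples. This holds even if all but one coordinate of $\eta$ are known.*

The class $\mathcal P_m$ has VC dimension $V=O(md\log m)$ [21]. The term $V/\epsilon$ in [2, Theorem 1] is therefore optimal up to logarithms in this range.

## 6. Discussion

### 6.1. Merits

The lower bound holds instance by instance. No choice of recorded polytope, temperature or loading avoids it, including the separable boxes used in the experiments of [1]. It applies to all procedures, so no prior or tempering scheme can shorten valid intervals beyond Corollary 1.

### 6.2. Limitations

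The logarithmic exponents are large and we have not optimised them. The theorems identify powers of $m$, $d$ and $\epsilon$, and give no useful numbers in small dimension. The lower bound covers neither bounded $m$ nor superpolynomial $m$, and its constraints have dense normals. We treat one repeated context, and we do not claim that the estimator of Theorem 2 can be computed efficiently.

### 6.3. Directions for Future Work

The rate for a bounded number of hidden constraints is left open, as is the rate for sparse constraints. It would also be useful to know which kinds of variation across contexts remove the term $md/\epsilon$.

## 7. Conclusions

In the polynomial regime, $m$ unrecorded linear constraints add $md/\epsilon$ decisions, up to logarithms, to the cost of learning a Gibbs agent's objective. The addition is the same whether the analyst wants the whole cost vector or one coefficient. Joint maximum likelihood pays this price, and no procedure pays substantially less.

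## Appendix A. Proofs

We use the following published facts.

**(F1)** [19] Linear images of log concave laws are log concave. A real log concave variable $\zeta$ with mean zero and variance one has density at most $1$, and $\mathbb P(|\zeta|>t)\le e^{1-t}$.

**(F2)** [20] If $X$ is isotropic and log concave, then $\mathbb P(\big||X|-\sqrt d\big|\ge t\sqrt d)\le Ce^{-c\sqrt d\,t^3}$ for $0\le t\le1$.

**(F3)** [18] For such $X$, observe $tX+W_t$, where $W$ is an independent Brownian motion. Let $a_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$. Then $da_t=\Sigma_t\,d\tilde W_t$ for a Brownian motion $\tilde W$, $a_t\to X$, and $\Sigma_t\preceq I/t$. For $t\le1/(C\log^2d)$,

$$\mathbb P(\exists t'\le t:\ \|\Sigma_{t'}\|\ge2)\le e^{-1/(Ct)}.$$

**(F4)** [21,22] Take $n\ge d$ independent points from any law on $\mathbb R^d$. With probability at least $0.9$, every open halfspace containing none of them has mass at most $Cd\log(en/d)/n$. The expected largest difference between empirical and true mass, over all sets $\{|\langle a,x\rangle-z|\le r\}$, is at most $C\sqrt{d/n}$.

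For an isotropic log concave law and small $|h|$, (F1) gives $\|e^{\langle h,x\rangle}-1\|_2\le C|h|$. By Cauchy–Schwarz, tilting by $h$ changes the first two moments of each unit marginal by $O(|h|)$. Hence there is a universal $c_1$ such that

$$\tfrac12I\preceq\nabla^2\log\mathbb Ee^{\langle h,x\rangle}\preceq2I\qquad\text{for }|h|\le c_1. \tag{3}$$

### Appendix A.1. Profile Matching

**Lemma 1** (Equal weight differentiation). *Let $J\ge1$ and $M$ be integers and let $a$ be real, with $M\ge18J^2(1+|a|)$. There are $z_1,\dots,z_M\in[-1,1]$, continuous in $a$, such that every holomorphic $F$ bounded by $1$ on $\{|z|<2\}$ satisfies*

$$\Big|\sum_lF(z_l)-\frac M{2\pi}\int_0^{2\pi}F(\sin\vartheta)\,d\vartheta-aF'(0)\Big|\le CMe^{-J}.$$

*Proof.* Let $K_J(\vartheta)=\sum_{|j|\le J}e^{\mathrm ij\vartheta}$ and $\Theta(\vartheta)=M\vartheta-aK_J(\vartheta)$. On $|\operatorname{Im}\vartheta|\le1/J$ we have $|K_J|\le9J$ and $|K_J'|\le6J^2$. Thus $\Theta'>0$ on $\mathbb R$ and $|\Theta'|\le2M$ on this strip. Define $z_l=\sin\Theta^{-1}(2\pi l)$.

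The function $f(\vartheta)=F(\sin\vartheta)$ is holomorphic and bounded by $1$ on $|\operatorname{Im}\vartheta|\le1$, so its Fourier coefficients satisfy $|\hat f_j|\le e^{-|j|}$. Poisson summation for the smooth $2\pi M$-periodic function $f\circ\Theta^{-1}$ gives

$$\sum_lF(z_l)=\sum_{r\in\mathbb Z}\frac1{2\pi}\int_0^{2\pi}f\,\Theta'\,e^{\mathrm ir\Theta}\,d\vartheta .$$

After integration by parts, the term $r=0$ is $M\hat f_0+a\sum_{|j|\le J}\mathrm ij\hat f_j$. This differs from $M\hat f_0+aF'(0)$ by at most $C|a|Je^{-J}$.

For $r\ne0$, move the contour to $\operatorname{Im}\vartheta=\operatorname{sgn}(r)/J$. There $\operatorname{sgn}(r)\operatorname{Im}\Theta\ge M/J-9|a|J\ge J$, so the term is at most $2Me^{-|r|J}$ in modulus. Summing over $r$ proves the lemma. ∎

**Proof of Proposition 1.** On the complex disc $\mathbb D=\{|\zeta-T|\le(k+2)/T\}$ we have $|e^{-\zeta^2/2}|\le Cq$ and $|1-\Psi(\zeta)|\le Cq$. For large $d$, therefore, $\phi$ is holomorphic on $\mathbb D$ with

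$$|\phi|+|\phi'|\le Cq,\qquad|\phi''|\le CTq. \tag{4}$$

*Step 1: cancelling the radial dependence.* For complex $|\xi|\le T^{-2}$, the point $t_i\sqrt{1+\xi}$ lies in $\mathbb D$. Define

$$G_i(\xi)=-\sqrt{1+\xi}\;\phi'\big(t_i\sqrt{1+\xi}\big)=q\,e^{-i}\,\omega(\xi)\,g_i(\xi),$$

where

$$\omega(\xi)=\sqrt{2(1+\xi)/\pi}\;e^{-\xi T^2/2},\qquad g_i(\xi)=\frac{e^{-i\xi}}{\Psi(t_i\sqrt{1+\xi})}.$$

Here $i$ is the integer index. By Cauchy's estimates, $g_i^{(j)}(0)=(-i)^j+O(qT^{2k})$ for $0\le i,j<k$. Since $qT^{2k}\to0$, this matrix converges to an invertible Vandermonde matrix.

The derivatives of $1/\omega$ at zero of order below $k$ are $O(T^{2k})$. Hence there are real $a_i$ with $|a_i|\le CT^{2k}$ such that $R=q^{-1}\sum_ia_iG_i-1$ vanishes to order $k$ at zero. On $|\xi|\le T^{-2}$ we have $|R|\le CT^{2k}$. The Schwarz lemma now gives

$$|R(\xi)|\le CT^{4k}d^{-k/8}=o(d^{-2A-1})\qquad\text{for }|\xi|\le d^{-1/8}. \tag{5}$$

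*Step 2: choosing the slopes.* Put $J=\lceil L^2\rceil$. For each $i$, let $z_{il}(\beta)$ be the nodes of Lemma 1 with $a=\beta a_i/(q\kappa)$. By (1), $|a|\le CM/L^5$. Since also $M\ge L^b/(4k)$, the lemma applies for large $d$.

Fix $x\in B$ and let $F_i(z)=\phi((t_i-\kappa zs)\sqrt{1+\xi})$. Its argument lies in $\mathbb D$ for $|z|<2$, so $|F_i|\le1$ there. Moreover $F_i'(0)=\kappa sG_i(\xi)$. Summing Lemma 1 over $i$ yields

$$\Lambda_\beta(x)=\Lambda(x)+\beta s\,(1+R(\xi))+O(Me^{-J}),\qquad\Lambda(x):=\frac M{2\pi}\sum_i\int_0^{2\pi}F_i(\sin\vartheta)\,d\vartheta .$$

Together with (5), this proves the second assertion.

*Step 3: flatness.* Put $\Lambda_*=M\sum_i\phi(t_i)$, so that $0\le\Lambda_*\le CMq\le L^{2k+12}$. The linear Taylor term of $F_i$ integrates to zero in the definition of $\Lambda$. By (4),

$$|\Lambda-\Lambda_*|\le CMqT(\kappa^2+d^{-1/8})=O(L^{-1/2}).\qquad∎$$

### Appendix A.2. Invisibility of One Slab

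**Proof of Proposition 2.** Define

$$\mathcal M_j(x_1,\dots,x_j)=\mathbb E_w\prod_{i\le j}f_w(x_i).$$

For $T\ge C$ we have $1-\Psi(u)\le q\le1/2$. Hence $f_w$ takes values in $\{-1\}\cup[0,2q]$ and $|\mathcal M_j|\le1$. Also $\mathcal M_1=0$. Write $I+\Delta$ for the Gram matrix of $y_1,\dots,y_j$, so that $\Delta$ has zero diagonal.

*Step 1: a pointwise bound.* We claim that

$$|\mathcal M_j|\le(CqT^2\|\Delta\|)^j\qquad\text{if }\|\Delta\|\le1/(2T^2). \tag{6}$$

The case $\Delta=0$ follows from independence, so let $\delta=2\|\Delta\|>0$. The vector $(\langle w,y_i\rangle)_i$ has the law of $\sqrt{1-\delta}\,Z+\sqrt\delta\,\zeta$, where $Z\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,I+\Delta/\delta)$ are independent.

Put $f_i(z)=\mathbf 1\{|z|\le u(x_i)\}/\Psi(u(x_i))-1$ and $\bar f_i(z)=\mathbb Ef_i(\sqrt{1-\delta}\,Z_1+\sqrt\delta\,z)$. Then $\mathcal M_j=\mathbb E\prod_i\bar f_i(\zeta_i)$. The covariance of $\zeta$ lies between $I/2$ and $3I/2$, so its density is at most $\pi^{-j/2}e^{-|z|^2/3}$. Cauchy–Schwarz in each coordinate gives

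$$|\mathcal M_j|\le\prod_i2\|\bar f_i\|_{L^2(\mathcal N(0,1))}.$$

Let $S_i(\rho)=\mathbb Ef_i(G)f_i(G')$, where $G,G'$ are standard normal with correlation $\rho$. Then $\|\bar f_i\|^2=S_i(\delta)$. The function $f_i$ is even and has mean zero. By its Hermite expansion, $S_i$ is a power series with nonnegative coefficients and no term of degree below two. Therefore $S_i(\delta)\le(\delta T^2)^2S_i(T^{-2})$.

Write $u=u(x_i)$. If $|G|>u$ and $|G'|>u$, then one of the four sums $\pm G\pm G'$ exceeds $2u$. Hence

$$S_i(T^{-2})\le4\,\mathbb P(|G|>u,\ |G'|>u)\le16\exp\Big(-\frac{u^2}{1+T^{-2}}\Big)\le16e^7q^2 .$$

This proves (6).

*Step 2: the Gram matrix.* Let the $x_i$ be independent with law $\nu$. We claim that

$$\mathbb P(\|\Delta\|>C\sigma\sqrt z)\le e^{-z}\qquad\text{for }j\le z\le D. \tag{7}$$

For a unit $a\in\mathbb R^j$ and $S\subseteq\{1,\dots,j\}$, put $U_S=\sum_{i\in S}a_iy_i$. Then $a^\top\Delta a$ is four times the average of $\langle U_S,U_{S^c}\rangle$ over all $S$.

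Given $U_{S^c}\ne0$, the variable $\langle U_S,U_{S^c}\rangle/|U_{S^c}|$ is a sum of independent subgaussian terms, with mean at most $C\sigma\sqrt j$ in modulus. By Hoeffding's inequality, its modulus exceeds $C\sigma\sqrt z$ with probability at most $e^{-4z}$.

Take a union bound over all $S$ and over a $1/4$-net of at most $9^j$ unit vectors $a$. Since $|U_{S^c}|^2\le1+\|\Delta\|$, outside an event of probability $e^{-z}$ we obtain $\|\Delta\|\le C\sigma\sqrt z\sqrt{1+\|\Delta\|}$. For small $c_0$ this implies (7).

Choose $c_0$ so that also $C\sigma\sqrt D\le1/(2T^2)$ in (7). Integrating that tail bound and using (6) gives

$$\int\mathcal M_j^2\,d\nu^{\otimes j}\le\Big(\frac{Cq^2j}D\Big)^j+e^{-D}\qquad\text{for }j\le D. \tag{8}$$

*Step 3: discarding large cuts.* Let $j_0$ be the largest even integer not exceeding $D/(2\log N)$. Then $N^{j_0}\le e^{D/2}$. Taking $c$ small makes $j_0/(1+Nq)$ larger than any prescribed constant.

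Write $\lambda(f)=\int f\,d\lambda$ and let $\mathcal G=\{w:\lambda(f_w^2)\le j_0/10\}$. Pointwise $f_w^2\le-f_w+4q$, so $w\notin\mathcal G$ forces $|\lambda(f_w)|>j_0/20$. By (8) and Cauchy–Schwarz,

$$\mathbb E_w\lambda(f_w)^{j_0}=\int\mathcal M_{j_0}\,d\lambda^{\otimes j_0}\le(CNq)^{j_0}+1 .$$

Markov's inequality gives $\mathbb P(w\notin\mathcal G)\le2^{-j_0}$.

*Step 4: the second moment.* Let $\mathcal L_w$ be the density of $\mathsf{Poi}((1+f_w)\lambda)$ with respect to $\mathsf{Poi}(\lambda)$. Under the latter law, $\mathbb E\mathcal L_w\mathcal L_{w'}=e^Y$ with $Y=\lambda(f_wf_{w'})$.

If $w,w'\in\mathcal G$, then $|Y|\le j_0/10$, and so $e^Y\le\sum_{j\le j_0}Y^j/j!+2^{-j_0}$. A Taylor polynomial of the exponential of even degree is positive on $\mathbb R$. We may therefore average this upper bound over all independent $w,w'$, including those outside $\mathcal G$.

Put $\mathcal L^{\mathcal G}=\mathbb E_w[\mathbf 1_{\mathcal G}\mathcal L_w]$. Since $\mathbb EY^j=\int\mathcal M_j^2\,d\lambda^{\otimes j}$ and $\mathcal M_1=0$, (8) gives

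$$\mathbb E(\mathcal L^{\mathcal G})^2\le1+\sum_{j=2}^{j_0}\frac{N^j}{j!}\Big[\Big(\frac{Cq^2j}D\Big)^j+e^{-D}\Big]+2^{-j_0}\le1+C\Big(\frac{Nq^2}D\Big)^2+C2^{-j_0}.$$

Also $\mathbb E\mathcal L^{\mathcal G}\ge1-2^{-j_0}$. The total variation distance is at most

$$\big(\mathbb E(\mathcal L^{\mathcal G}-1)^2\big)^{1/2}+\mathbb P(w\notin\mathcal G)\le CNq^2/D+C2^{-j_0/2}.\qquad∎$$

### Appendix A.3. Concealment

**Proof of Theorem 1.** Put $\Gamma=L^{2k+12}$, so that $L^{b-1}=\Gamma^4L^4$. Discarding observations cannot increase total variation, so it suffices to treat the larger sample size $n=\lfloor md/(\epsilon\Gamma^4L^4)\rfloor$. It satisfies $dL-1\le n\le d^{2A+1}$.

*Step 1: a subgaussian part of $\mu$.* Apply (F3) to $X\sim\mu$ at time $t_*=1/(2C\Gamma)$. The event $\mathcal E$ that $\|\Sigma_t\|<2$ for all $t\le t_*$ has probability at least $1-e^{-2\Gamma}$. On $\mathcal E$, $X$ equals

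$$X'=\int_0^\infty\Sigma_t\,\mathbf 1\{t>t_*\text{ or }\|\Sigma_t\|<2\}\,d\tilde W_t .$$

The quadratic variation of $\langle a,X'\rangle$ is at most $(4t_*+1/t_*)|a|^2$. Let $\mu_0$ be the restriction to $B$ of the measure $\mathbb P(X\in\cdot\,,\mathcal E)$. The exponential martingale bound and (F2) give

$$\int e^{\langle a,x\rangle}d\mu_0\le e^{C\Gamma|a|^2},\qquad\mu_0\le\mathbf 1_{\{|s|\le2\}}\mu,\qquad\big|\mathbf 1_{\{|s|\le2\}}\mu-\mu_0\big|\le2e^{-2\Gamma}. \tag{9}$$

By Chebyshev's inequality, $|\mu_0|\ge3/4-o(1)$.

*Step 2: inserting the slabs one at a time.* Define

$$\lambda_*=4n\,e^{\Lambda_*-\Lambda}\mu_0,\qquad\lambda_0=4n\,e^{\Lambda_*+\beta s-\Lambda_\beta}\mu_0,\qquad Q=\lambda_*/|\lambda_*| .$$

The measure $Q$ does not depend on $\beta$. By Proposition 1, both intensities have mass in $[2n,5n]$, their $L^1$ distance is $o(1)$, and $Q\le2\mu$. The total variation distance between Poisson laws is at most the $L^1$ distance between their intensities, so $\mathsf{Poi}(\lambda_0)$ is within $o(1)$ of $\mathsf{Poi}(\lambda_*)$.

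List the slabs as $H_1,\dots,H_{kM}$ and set

$$\lambda_j(dx)=\frac{\mathbf 1_{H_j}(x)}{\mathbb P(x\in H_j)}\,\lambda_{j-1}(dx).$$

Each factor has the form $1+f_w$ of Proposition 2, because $(t_i-\kappa z_{il}s)\sqrt{1+\xi}\ge T-3/T$ on $B$. Furthermore

$$\lambda_j\le4n\,e^{\Gamma+2}\mu_0,\qquad\lambda_{kM}=4n\,e^{\Lambda_*+\beta s}\mathbf 1_{P_\beta}\mu_0 .$$

Put $N=nL$, and freeze the sequence $\lambda_j$ when its mass first exceeds $N$. The masses form a nonnegative martingale, so this happens with probability at most $5/L$.

Condition on the first $j-1$ slabs and suppose that the sequence is not frozen. Then $\lambda_{j-1}\le N\nu$ for the probability measure

$$\nu=\frac1N\Big(\lambda_{j-1}+\big(N-|\lambda_{j-1}|\big)\frac{\mu_0}{|\mu_0|}\Big)\le e^{2\Gamma}\mu_0 .$$

By (9), $\nu(|\langle a,x\rangle|>z)\le2\exp(2\Gamma-cz^2/\Gamma)$ for unit $a$. Since $|x|\ge\sqrt d/2$ on $B$, Proposition 2 applies with $\sigma=C\Gamma/\sqrt d$, provided its size condition holds. By (1),

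$$D\ge\frac{cd}{\Gamma^2L^2},\qquad Nq\le\frac{Cd}{\Gamma^3L^4},\qquad kMq\le\Gamma .$$

Thus $(1+Nq)\log N=o(D)$, as required. Summing over the slabs and allowing for freezing gives

$$\mathrm{TV}\big(\mathbb E\,\mathsf{Poi}(\lambda_{kM}),\mathsf{Poi}(\lambda_0)\big)\le\frac5L+C\,\frac{(kMq)(Nq)}D+Cme^{-cD/\log N}=o(1).$$

*Step 3: returning to a sample of fixed size.* By (9), the intensity $\lambda^\beta=4n\,e^{\Lambda_*+\beta s}\mathbf 1_{P_\beta}\mu$ differs from $\lambda_{kM}$ by at most $Cne^{-\Gamma}=o(1)$ in $L^1$. Hence $\mathbb E\,\mathsf{Poi}(\lambda^\beta)$ is within $o(1)$ of $\mathsf{Poi}(\lambda_*)$.

The second process has at least $n$ points with probability $1-o(1)$, so the first does too. On that event, select $n$ points at random, in random order. Conditionally on $P_\beta$ and the number of points, the selection from the first process has law $\mu_{\beta v,P_\beta}^{\otimes n}$. The selection from the second has law $Q^{\otimes n}$. This proves the first assertion.

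*Step 4: the covariance.* Call a sample *flat* if more than half its points lie in some set $\{|\langle a,x\rangle-z|\le1/16\}$ with $|a|=1$. By (F1) and $Q\le2\mu$, each such set has $Q$-mass at most $1/4$. Since $n/d\to\infty$, (F4) shows that a sample from $Q$ is flat with probability $o(1)$.

A law with variance at most $2^{-10}$ in some unit direction gives mass at least $3/4$ to one of these sets, by Chebyshev's inequality. Its samples are therefore flat with probability $1-o(1)$. By the first assertion, $\mu_{\beta v,P_\beta}$ is such a law with probability $o(1)$. ∎

**Proof of Corollary 1.** The joint law of $\beta$ and the data is within $o(1)$ of the product of the prior and $Q^{\otimes n}$. It is therefore within $o(1)$ of the product of its own marginals, which is (a).

For (b), Theorem 1 shows that under $Q^{\otimes n}$ the set contains each of $\pm\epsilon v$ with probability at least $0.95-o(1)$. It thus contains both with probability at least $0.9-o(1)$. The same holds under $\mathbb E\mu_{\epsilon v,P_\epsilon}^{\otimes n}$, and hence for some realisation of $P_\epsilon$. ∎

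**Proof of Corollary 2.** Take $\mu=\mathcal N(0,I_d)$, $v=e_1$ and $\beta=\pm\epsilon$. The set $B$ has $\mathcal N(\beta v,I_d)$-mass $\Psi(2)-o(1)>0.9$. Each point of $B$ is excluded with probability at most $kMq=o(1)$. By Markov's inequality, $P_\beta$ has mass at least $1/2$ with probability $1-o(1)$.

The estimator would therefore find the sign of $\beta$ with probability at least $3/4-o(1)$ under both mixtures. For $n\le md/(\epsilon L^b)$ this contradicts Theorem 1. ∎

### Appendix A.4. The Upper Bound

**Proof of Theorem 2.** Choose coordinates in which the true law $\mu^\star=\mu_{\eta,P}$ is isotropic. The error is then $|\hat h|$, where $\hat h=\hat\eta-\eta$. Put $\alpha=Cmd\log n/n$ and $\rho=\sqrt{10p/n}$. By hypothesis $\alpha$ is below a small universal constant. Also $\rho\le\sqrt\alpha$ and $1/n\le\alpha$.

By (F4) and Chebyshev's inequality, both of the following hold with probability at least $4/5$:

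- Every $P'\in\mathcal P_m$ containing the sample has $\mu^\star(P')\ge1-\alpha$.
- The sample mean satisfies $|\langle h,\bar x\rangle|\le\rho|h|$ for all $h\in E$.

We work on this event.

*Step 1: localisation.* Let $P'$ contain the sample. Per observation, the log likelihood of $(\eta+h,P')$ exceeds that of the truth by at most $\rho|h|-\Upsilon(h)$, where

$$\Upsilon(h)=\log\int_{P'}e^{\langle h,x\rangle}d\mu^\star .$$

The function $\Upsilon$ is convex and $\Upsilon(0)\le0$. For $|h|\le c_1/2$, (3) and Cauchy–Schwarz give $\Upsilon(h)\ge|h|^2/4-C\sqrt\alpha$.

Let $r=C'\alpha^{1/4}$ with $C'$ large. Then $\Upsilon\ge r^2/8$ on $|h|=r$, and convexity gives $\Upsilon(h)\ge r|h|/8$ for $|h|\ge r$. The excess is thus less than $-1/n$ for $|h|\ge r$, and it is bounded above for $|h|<r$, uniformly in $P'$. So the supremum is finite and $|\hat h|<r$.

*Step 2: the fitted region.* Put $\mu'=\mu_{\hat\eta,P}$ and $\hat\mu=\mu_{\hat\eta,\hat P}$. Splitting according to whether $\langle\hat h,x\rangle\le1$ and using (F1) gives

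$$\mu'(\hat P^c)\le\int_{\hat P^c}e^{\langle\hat h,x\rangle}d\mu^\star\le e\alpha+Ce^{-c/r}\le C\alpha .$$

Comparing the estimator with $(\hat\eta,P)$ gives $Z(\hat\eta,\hat P)\le e^{1/n}Z(\hat\eta,P)$. Hence $\hat\mu\ge e^{-1/n}\mathbf 1_{\hat P}\mu'$, and $\mathrm{TV}(\hat\mu,\mu')\le C\alpha$.

Assume $\hat h\ne0$ and let $\zeta=\langle\hat h,x\rangle/|\hat h|$. By (3), $\mathbb E_{\mu'}\zeta\ge|\hat h|/2$ and $\mathbb E_{\mu'}\zeta^2\le3$. It follows that $\hat\mu(|\zeta|\le4)\ge1/2$.

The law $\hat\mu$ is log concave, so the density bound in (F1) shows that $\zeta$ has standard deviation at most $16$ under it. Chebyshev's inequality then bounds its mean. By (F1), $\zeta$ has exponential tails with universal constants under both laws. Truncating at $C\log(1/\alpha)$ gives

$$\mathbb E_{\hat\mu}\zeta\ge|\hat h|/2-C\alpha\log(1/\alpha). \tag{10}$$

*Step 3: the fitted objective.* Compare the estimator with $(\hat\eta-\gamma\hat h,\hat P)$ for a small universal $\gamma>0$. This pair is admissible by the tail bound just proved, and

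$$\frac1n\ge-\gamma\langle\hat h,\bar x\rangle-\log\mathbb E_{\hat\mu}e^{-\gamma|\hat h|\zeta}\ge\gamma|\hat h|\big(\mathbb E_{\hat\mu}\zeta-\rho\big)-C\gamma^2|\hat h|^2 .$$

Insert (10) and take $\gamma\le1/(4C)$. This yields $|\hat h|\le C(\rho+\alpha\log(1/\alpha))$, which is the stated bound. ∎

### Appendix A.5. Sample Complexity

**Proof of Theorem 3.** The upper bound follows from Theorem 2. For the lower bound, take $\mu$ isotropic and treat the two terms separately.

For the first term take $P=\mathbb R^d$. The ball of radius $48\epsilon$ in $E$ contains $16^p$ points at mutual distance at least $3\epsilon$. By (3), the divergence between any two of the corresponding laws is at most $(96\epsilon)^2$. Also by (3), an estimate with error at most $\epsilon$ is within Euclidean distance $\sqrt2\,\epsilon$ of the truth, and so identifies the point. Fano's inequality gives

$$\tfrac34\,p\log16\le n(96\epsilon)^2+\log2 ,$$

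and hence $n^\star(\epsilon)\ge cp/\epsilon^2$. If $\epsilon<1/(md)$, then $md/\epsilon\le p/\epsilon^2$ and the proof is complete.

Otherwise $\epsilon\ge d^{-A-1}$. Apply Theorem 1 with $A+1$ in place of $A$, with $33\epsilon$ in place of $\epsilon$, and with a unit $v\in E$. Its exponent is $b'$. Take $\beta=\pm33\epsilon$.

When the covariance is at least $2^{-10}I$, an error of at most $\epsilon$ implies $|\hat\eta-\beta v|\le32\epsilon$. The sign of $\langle\hat\eta,v\rangle$ is then the sign of $\beta$. An estimator as in the definition of $n^\star(\epsilon)$ therefore finds this sign with probability at least $3/4-o(1)$ under each mixture. For $n\le md/(33\epsilon L^{b'})$ the two mixtures are within $o(1)$ in total variation, so this is impossible for large $d$. Hence $n^\star(\epsilon)>md/(33\epsilon L^{b'})$. ∎
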